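\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\bias}{Bias}
\DeclareMathOperator{\var}{Var}

\title{Distributed ridgeless regression:\\
a short proof for the variance and a correction for the bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging minimum norm interpolants fitted on disjoint parts of a sample reduces the effect of noise.
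The main theorem of M\"ucke, Reiss, Rungenhagen and Klein (2021) states a variance bound and a bias bound for this estimator.
We prove the variance bound at full strength from one estimate for random Gram matrices and the triangle inequality.
The only outside tools are the Hanson--Wright inequality and a net of the sphere.
The bias bound is false, already for an isotropic Gaussian design, so the theorem as a whole cannot be proved.
We show that this bound becomes true when $\tr[\Sigma\Theta]$ is replaced by $\tr[\Sigma]\tr[\Theta]$ and the constant is adjusted.
Two sharper bias bounds follow by the same argument.
\end{abstract}

\section{Introduction}

A dataset that is too large for one computer can be cut into $M$ pieces, with one model fitted to each piece and the results averaged.
For least squares with more observations than parameters, the statistical price of this procedure is computed in \cite{RN16,DS21}.
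With more parameters than observations, every local model interpolates its data, and the question becomes one about \emph{benign overfitting}.

On a single machine, the authors of \cite{BLLT20} determine the variance of the minimum norm interpolant in terms of two effective ranks of the covariance.
Their proof removes one feature at a time.
It is streamlined in \cite{TB23}, where all leading features are treated together and a sharp bias bound is added.
Other approaches use quadratic processes \cite{CL20}, Gaussian comparison \cite{KZSS21} or the Dvoretzky--Milman theorem \cite{LS22}.
Extensions to non-Euclidean norms appear in \cite{BS26,ALSS26}.

We revisit the main theorem of \cite[Section 3.1]{MRRK21}, which treats the average of $M$ local interpolants in a Hilbert space.\footnote{All references to \cite{MRRK21} are to the arXiv version of October 2021.}
Its variance part is deduced there from two lemmas of \cite{BLLT20}, and its bias part from a trace computation.
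We use no result from any of the papers above in our proofs.

\medskip\noindent
{\bf Contributions.}
{\bf 1.} We prove the variance part in full (Theorem \ref{thm:var}).
The proof needs no leave-one-out matrices, no Sherman--Morrison--Woodbury formula and no equation for the leading coordinates of the estimator.
A triangle inequality takes their place.

\smallskip\noindent
{\bf 2.} A single lemma supplies every probabilistic estimate in that proof.
It covers each threshold $a>1$ for the effective rank, as the statement in \cite{MRRK21} demands.
The result of \cite{BLLT20} invoked there concerns a sufficiently large threshold.

\smallskip\noindent
{\bf 3.} We do not prove the bias part as stated, because it is false (Proposition \ref{prop:counter}).
We locate the error and prove corrected bounds (Theorem \ref{thm:bias}).

\medskip\noindent
{\bf Organization.}
Section \ref{sec:setup} fixes the model and Section \ref{sec:main} states the results.
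Section \ref{sec:discussion} compares the argument with earlier ones and records what it borrows.
The proofs are in Appendix \ref{app:proofs}.

\medskip\noindent
{\bf Notation.}
For an operator $T$, the symbols $T^T$, $T^\dagger$, $\|T\|$ and $\|T\|_{\HS}$ stand for the adjoint, the pseudoinverse, the operator norm and the Hilbert--Schmidt norm.
The semidefinite order is $\preceq$, and $[p]=\{1,\dots,p\}$.
We call a real random variable $\xi$ \emph{$\sigma$-standard} if $\E\xi=0$, $\E\xi^2=1$ and $\E e^{t\xi}\le e^{\sigma^2t^2/2}$ for all $t\in\R$.
This forces $\sigma\ge1$.
If the $\xi_i$ are independent and $\sigma$-standard and $u$ is a unit vector, then $\sum_iu_i\xi_i$ is $\sigma$-standard.

\section{Setup}\label{sec:setup}

This section recalls the model and the estimator of \cite{MRRK21}.

\subsection{Linear Regression}

Let $\cH$ be a real separable Hilbert space.
We observe $n$ independent copies of $(x,y)\in\cH\times\R$, where
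\[ y=\inner{\beta^*,x}+\eps . \]
The covariance $\Sigma$ of $x$ has finite trace, eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ and an orthonormal eigenbasis $(v_j)$.
The kernel of $\Sigma$ affects neither the data nor the risk, so we take all $\lambda_j$ to be positive.

\begin{assumption}[Design and noise]\label{ass:design}
The variables $\inner{x,v_j}/\sqrt{\lambda_j}$ are independent and $\sigma_x$-standard.
Moreover, $\E[\eps\mid x]=0$ and $\E[\eps^2\mid x]\le\tau^2$.
\end{assumption}

The hypotheses of \cite{MRRK21} imply Assumption \ref{ass:design}.
They also include subgaussian noise and a general position condition on the inputs, neither of which is needed here.
The next assumption enters only in statements about the bias.

\begin{assumption}[Random effects]\label{ass:prior}
The vector $\beta^*$ is drawn independently of the inputs and the noise.
It is centered and has a bounded covariance operator $\Theta$.
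We put $\theta_j=\inner{v_j,\Theta v_j}$.
\end{assumption}

\subsection{Distributed Ridgeless Regression}

Each of $M$ machines receives $N=n/M$ observations.
Machine $m$ has a design operator $X_m:\cH\to\R^N$, whose rows are its inputs, and an output vector $Y_m=X_m\beta^*+\eps_m$.
The averaged minimum norm estimator is
\[ \bar\beta_M=\frac1M\sum_{m=1}^M X_m^\dagger Y_m . \]
Write $\E_\eps$ for the expectation given the inputs and $\beta^*$.
The excess risk $\E_\eps\|\Sigma^{1/2}(\bar\beta_M-\beta^*)\|^2$ is the sum of
\[ \bias(\bar\beta_M)=\|\Sigma^{1/2}(\E_\eps\bar\beta_M-\beta^*)\|^2
\quad\text{and}\quad
\var(\bar\beta_M)=\E_\eps\|\Sigma^{1/2}(\bar\beta_M-\E_\eps\bar\beta_M)\|^2 . \]

\section{Main Results}\label{sec:main}

We begin by recalling what is asserted in \cite{MRRK21}.
For $0\le k<\dim\cH$, the tail sum and the \emph{effective ranks} are
\[ s_k=\sum_{j>k}\lambda_j,\qquad r_k=\frac{s_k}{\lambda_{k+1}},\qquad R_k=\frac{s_k^2}{\sum_{j>k}\lambda_j^2}. \]
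For a fixed $a>1$, the \emph{effective dimension} is $k^*=\min\{k\ge0:r_k\ge aN\}$, with $\min\emptyset=\infty$.
The main theorem of \cite{MRRK21} consists of two claims.

\begin{itemize}
\item[(V)] There is $c_2>1$ such that, if $k^*\le N/c_2$, then with probability at least $1-7Me^{-N/c_2}$
\[ \var(\bar\beta_M)\le 8c_2\tau^2\Big(\frac{k^*}{n}+\frac{n}{M^2R_{k^*}}\Big). \]
\item[(B)] There is a universal $c_1>0$ such that, if $\delta\in(0,1]$ and $N\ge c_1^{-1}\log(2/\delta)$, then with probability at least $1-\delta$
\[ \E_{\beta^*}[\bias(\bar\beta_M)]\le\frac{4\sigma_x}{c_1}\log^{1/2}\Big(\frac{2M}{\delta}\Big)\tr[\Sigma\Theta]\sqrt{\frac Mn}. \]
\end{itemize}

The three subsections below prove (V), refute (B) and repair (B).
Throughout, $K(a,\sigma_x)\ge1$ is the constant of Lemma \ref{lem:gram}, which depends only on its two arguments.

\subsection{A General Variance Bound}\label{sec:var}

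Let $\Pi_m=\mathrm{Id}-X_m^\dagger X_m$ be the orthogonal projection onto $\ker X_m$, and let $\bar\Pi=\frac1M\sum_m\Pi_m$.
A standard computation reduces both error terms to a single machine.

\begin{lemma}\label{lem:split}
Under Assumption \ref{ass:design}, almost surely
\[ \bias(\bar\beta_M)=\|\Sigma^{1/2}\bar\Pi\beta^*\|^2\le\frac1M\sum_{m=1}^M\|\Sigma^{1/2}\Pi_m\beta^*\|^2,
\qquad
\var(\bar\beta_M)\le\frac{\tau^2}{M^2}\sum_{m=1}^M\|\Sigma^{1/2}X_m^\dagger\|_{\HS}^2 . \]
\end{lemma}

\begin{theorem}[Variance]\label{thm:var}
Let Assumption \ref{ass:design} hold, let $a>1$ and put $K=K(a,\sigma_x)$.
If $0\le k\le N/a$ and $r_k\ge aN$, then with probability at least $1-6Me^{-N/(aK)}$
\[ \var(\bar\beta_M)\le K^3\tau^2\Big(\frac{4k}{n}+\frac{n}{M^2R_k}\Big). \]
In particular, taking $k=k^*$, claim {\rm(V)} holds with $c_2=aK^3$.
\end{theorem}

Both statements are proved in Appendix \ref{app:var}.
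As in \cite{BLLT20}, the constant depends on $\sigma_x$.
It has to depend on $a$.
Indeed, take $M=1$, a standard Gaussian design in dimension $\lceil aN\rceil$ and Gaussian noise.
The variance then tends to $\tau^2/(a-1)$ as $N\to\infty$ \cite{HMRT22}, while the right side of (V) is at most $8c_2\tau^2$.

\subsection{Lower Bound for the Bias}\label{sec:counter}

\begin{proposition}[Counterexample to (B)]\label{prop:counter}
Let $\cH=\R^d$ with $d\ge2N$, and let $x\sim\mathcal N(0,I_d)$, $\beta^*\sim\mathcal N(0,I_d/d)$ and $\eps\sim\mathcal N(0,1)$ be independent.
Then $\sigma_x=1$ and $\tr[\Sigma\Theta]=1$, but for every realization of the inputs
\[ \E_{\beta^*}[\bias(\bar\beta_M)]\ge\Big(1-\frac Nd\Big)^2\ge\frac14 . \]
\end{proposition}

The proof is in Appendix \ref{app:counter}.
This Gaussian model has $\operatorname{rank}\Sigma>N$, so it meets all hypotheses of \cite{MRRK21}, including general position.
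For fixed $M$ and $\delta=1/2$, the right side of (B) tends to zero as $n\to\infty$.
Hence (B) is false for every value of $c_1$.
Adding the hypothesis of (V) does not help, since $k^*=0$ when $d\ge aN$.

The error lies in the first lemma of \cite[Appendix A.1]{MRRK21}, which asserts
\[ \|\Sigma^{1/2}\Pi_m\beta\|^2\le\big|\inner{\beta,(\Sigma-N^{-1}X_m^TX_m)\beta}\big| . \]
For $\Sigma=I_2$, the single input $(1,1)$ and $\beta=(1,0)$, the left side is $1/2$ and the right side is $0$.
The proof given there uses $|\tr[T]|=\|T\|$ for operators of rank one, which can fail when $T$ is not self-adjoint.

\subsection{Corrected Upper Bounds for the Bias}\label{sec:bias}

The first part of the next result needs no condition on the spectrum and contains a statement of the same shape as (B).
The second part accounts for the alignment of the prior with the covariance.

\begin{theorem}[Bias]\label{thm:bias}
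Let Assumptions \ref{ass:design} and \ref{ass:prior} hold.
\begin{enumerate}
\item Put $K=K(2,\sigma_x)$. With probability at least $1-4Me^{-N/(2K)}$, for all values of $\beta^*$,
\begin{equation}\label{eq:fast}
\bias(\bar\beta_M)\le 8K^2\tr[\Sigma]\,\|\beta^*\|^2\,\frac Mn .
\end{equation}
Moreover, for every $\delta\in(0,1]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:repair}
\E_{\beta^*}[\bias(\bar\beta_M)]\le16K^2\log^{1/2}\Big(\frac{2M}{\delta}\Big)\tr[\Sigma]\tr[\Theta]\sqrt{\frac Mn}.
\end{equation}
\item Let $a>1$. There is $C=C(a,\sigma_x)$ such that, if $0\le k\le N/a$ and $r_k\ge aN$, then with probability at least $1-8Me^{-N/C}$
\begin{equation}\label{eq:sharp}
\E_{\beta^*}[\bias(\bar\beta_M)]\le C\bigg(\Big(\frac{Ms_k}{n}\Big)^2\sum_{j\le k}\frac{\theta_j}{\lambda_j}+\sum_{j>k}\lambda_j\theta_j\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:bias}.
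For every $M$, the example of Proposition \ref{prop:counter} with $d=2N$ attains \eqref{eq:fast} on average over $\beta^*$, up to a constant.
It also attains \eqref{eq:sharp} up to a constant, with $a=2$ and $k=0$.

\section{Discussion}\label{sec:discussion}

{\bf Comparison to the leave-one-out proof.}
Splitting the spectrum at an index $k$ is due to \cite{BLLT20}, and so is our treatment of the coordinates $j>k$.
The main work lies in the coordinates $j\le k$.
For each of them, \cite{BLLT20} applies the Sherman--Morrison formula, controls the spectrum of the Gram matrix without feature $j$, and bounds a random projection of that feature from below.
The resulting dependent terms are then summed.
Here these steps are replaced by Lemma \ref{lem:head} and the inequality $\|T\|_{\HS}^2\le\operatorname{rank}(T)\|T\|^2$.

\medskip\noindent
{\bf Comparison to block elimination.}
The simplest earlier proof that we know, and the closest to ours, is that of \cite{TB23}.
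It derives a linear equation for the first $k$ coordinates of the estimator, involving the inverse Gram matrix of the remaining features.
It then estimates the solution through ratios of eigenvalues.
The same structure is interpreted as a ridge estimator in \cite{LS22}, and appears as a Woodbury-type identity in \cite{LTJ26}.
The random quantities in \eqref{eq:E1}--\eqref{eq:E3} below all occur in \cite{TB23}.
Our simplification is that the equation can be skipped and that one lemma controls all three quantities.
In addition, the condition number of the tail Gram matrix is either assumed bounded in \cite{TB23} or shown to be so for large $r_k/N$, whereas (V) allows $r_k/N$ close to one.

\medskip\noindent
{\bf Comparison to norm-based arguments.}
For the leading coordinates we use only that the estimator interpolates and has small norm.
This idea is from \cite{CL20,KZSS21}, which treat Gaussian designs by a quadratic process bound and by Gaussian comparison, respectively.
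In our notation, the noise term of \cite{CL20} corresponds to a bound of order $1/N$ on $\|\Sigma^{1/2}X_m^\dagger\|^2$.
By itself this gives a local variance of constant order.
We apply such a bound to only $k$ coordinates, where it is elementary and gives the sharp term $k/N$.

\medskip\noindent
{\bf Comparison to smallest singular value estimates.}
For equal weights, Lemma \ref{lem:gram} is the known bound for subgaussian matrices of any fixed aspect ratio larger than one \cite{LPRT05,RV09}.
Those proofs divide the sphere into nearly sparse and spread vectors and use small ball estimates.
We borrow from \cite{RV09} the device of projecting a group of columns away from the others.
From \cite{RV13} we borrow the use of the Hanson--Wright inequality for distances to subspaces.
A fixed partition into boundedly many groups then makes the division of the sphere unnecessary.
For large $a$ there is only one group, and the proof reduces to the usual net argument.

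\medskip\noindent
{\bf Comparison to known bias bounds.}
For $M=1$, a bound of type \eqref{eq:fast} is in \cite{CL20} for Gaussian designs, and a bound of type \eqref{eq:sharp} is in \cite{TB23}.
We claim no novelty for these rates.
The excess risk bounds and the optimal numbers of machines in \cite{MRRK21} are derived from (B) and therefore need to be re-examined.
We do not pursue this here.

\appendix

\section{Proofs of Section \ref{sec:main}}\label{app:proofs}

We rely on two standard facts.

\medskip\noindent
{\bf Nets} \cite[Lemmas 5.2 and 5.4]{Ver12}.
The unit sphere of $\R^d$ contains a set $\mathcal U$ of at most $9^d$ points such that $\|S\|\le2\max_{u\in\mathcal U}|\inner{u,Su}|$ for every symmetric $d\times d$ matrix $S$.

\medskip\noindent
{\bf Hanson--Wright inequality} \cite[Theorem 1.1]{RV13}.
There is a universal $c>0$ such that, for a vector $\xi$ with independent $\sigma$-standard entries, a nonzero matrix $S$ and $t>0$,
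\[ \Prob\big(|\inner{\xi,S\xi}-\tr[S]|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\sigma^4\|S\|_{\HS}^2},\frac{t}{\sigma^2\|S\|}\Big\}\Big). \]
Take $S=T^TT$ and $t=\tr[S]/4$, and use $\|S\|_{\HS}^2\le\|S\|\tr[S]$.
With $c_\sigma=c/(16\sigma^4)$ this gives
\begin{equation}\label{eq:HW}
\Prob\Big(\big|\|T\xi\|^2-\|T\|_{\HS}^2\big|>\tfrac14\|T\|_{\HS}^2\Big)\le2\exp\big(-c_\sigma\|T\|_{\HS}^2/\|T\|^2\big).
\end{equation}
The bound extends to nonzero Hilbert--Schmidt operators on $\ell^2$, with $T\xi=\sum_j\xi_jTe_j$: apply it to the partial sums, which converge in $L^2$, and pass to the limit.

\subsection{Proofs of Section \ref{sec:var}}\label{app:var}

\begin{proof}[Proof of Lemma \ref{lem:split}]
We have $\bar\beta_M-\beta^*=-\bar\Pi\beta^*+\frac1M\sum_mX_m^\dagger\eps_m$.
Given the inputs, the $n$ noise variables are independent and centered, with variances at most $\tau^2$.
This gives the formula for the bias and the bound for the variance.
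The remaining inequality is the convexity of $\|\cdot\|^2$.
\end{proof}

The first preliminary lemma contains all the probability that Theorem \ref{thm:var} requires.

\begin{lemma}[Gram matrices]\label{lem:gram}
For $a>1$ and $\sigma\ge1$ there is $K=K(a,\sigma)\ge1$ with the following property.
Let $g_j\in\R^p$ be finitely or countably many vectors whose entries are all independent and $\sigma$-standard.
Let $w_j\ge0$ be weights with sum $s\in(0,\infty)$ and maximum $w$.
If $s\ge aqw$ for some real $q\ge p$, then with probability at least $1-2e^{-q/K}$
\[ \frac sK\,I_p\preceq\sum_jw_jg_jg_j^T\preceq Ks\,I_p . \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gram}]
The matrix in question is $G^TG$, where $G:\R^p\to\ell^2$ is given by $(Gu)_j=\sqrt{w_j}\inner{g_j,u}$.
Put $\kappa=c_\sigma(a-1)/4$ and $L=\lceil1/\kappa\rceil$.
Partition $[p]$ into at most $L$ blocks, each of size at most $\lceil p/L\rceil\le\kappa q+1$.

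\smallskip\noindent
{\bf One block.}
Fix a block $B$ and condition on the columns $Ge_i$ with $i\notin B$.
Let $Q_B$ be the orthogonal projection onto the orthogonal complement of these columns.
Let $Q$ be either $Q_B$ or the identity, and set $T=Q\operatorname{diag}(\sqrt{w_j})$.
Since $\mathrm{Id}-Q$ is an orthogonal projection of rank at most $q$,
\[ \|T\|^2\le w,\qquad s\ge\|T\|_{\HS}^2\ge s-qw\ge(1-1/a)s\ge(a-1)qw . \]
For a unit vector $u$ supported on $B$ we have $QGu=T\xi$, where the $\xi_j=\inner{g_j,u}$ are independent and $\sigma$-standard under the conditioning.
By \eqref{eq:HW}, $\|QGu\|^2$ is within $\frac14\|T\|_{\HS}^2$ of $\|T\|_{\HS}^2$, except with probability $2e^{-4\kappa q}$.
Take a union bound over a net of at most $9^{\kappa q+1}\le9e^{3\kappa q}$ such vectors.
Except with probability $18e^{-\kappa q}$, the deviation is then at most $\frac12\|T\|_{\HS}^2$ on the whole unit sphere of $\R^B$, and so
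\begin{equation}\label{eq:block}
\tfrac12(1-1/a)s\|u\|^2\le\|QGu\|^2\le\tfrac32s\|u\|^2\qquad\text{for all $u$ supported on $B$.}
\end{equation}

\smallskip\noindent
{\bf All blocks.}
Suppose that \eqref{eq:block} holds for every block and both choices of $Q$.
Decompose $u\in\R^p$ as $\sum_Bu_B$, with $u_B$ supported on $B$.
Since $Q_BGu=Q_BGu_B$,
\[ \frac{(1-1/a)s}{2L}\|u\|^2\le\max_B\|Q_BGu_B\|^2\le\|Gu\|^2\le L\sum_B\|Gu_B\|^2\le\frac{3Ls}{2}\|u\|^2 . \]
The exceptional event has probability $\pi\le36Le^{-\kappa q}$.
With $t=\log_2(36L)\ge1$ we get $\pi\le\pi^{1/t}\le2e^{-\kappa q/t}$.
Hence $K=\max\{2La/(a-1),\,t/\kappa\}$ has the required property.
\end{proof}

From now on we consider one machine and write $X$ and $\Pi$ for $X_m$ and $\Pi_m$.
The vectors $z_j=Xv_j/\sqrt{\lambda_j}\in\R^N$ have entries that are all independent and $\sigma_x$-standard.
Given $k$, let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_k$, let $P^\perp=\mathrm{Id}-P$, and set
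\[ Z=(z_1,\dots,z_k)\in\R^{N\times k},\qquad A=XP^\perp X^T=\sum_{j>k}\lambda_jz_jz_j^T . \]
For $k=0$ we have $P=0$, and conditions on $Z$ are void.
The second preliminary lemma is deterministic.

\begin{lemma}[Leading coordinates]\label{lem:head}
Let $K,s>0$.
If $Z^TZ\succeq(N/K)I_k$ and $A\preceq KsI_N$, then for all $\beta\in\cH$
\[ \|P\Sigma^{1/2}\beta\|\le\sqrt{K/N}\,\big(\|X\beta\|+\sqrt{Ks}\,\|\beta\|\big). \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:head}]
We have $XP\beta=\sum_{j\le k}\sqrt{\lambda_j}\inner{\beta,v_j}z_j$ and $\|XP^\perp\|^2=\|A\|$. Thus
\[ \sqrt{N/K}\,\|P\Sigma^{1/2}\beta\|\le\|XP\beta\|\le\|X\beta\|+\|XP^\perp\beta\|\le\|X\beta\|+\sqrt{Ks}\,\|\beta\| . \qedhere \]
\end{proof}

The two lemmas together give the variance bound.

\begin{proof}[Proof of Theorem \ref{thm:var}]
We may assume $N\ge a$, since otherwise the stated probability is negative.
Put $s=s_k$.
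By Lemma \ref{lem:gram}, with probability at least $1-6e^{-N/(aK)}$,
\begin{gather}
(s/K)I_N\preceq A\preceq KsI_N,\label{eq:E1}\\
Z^TZ\succeq(N/K)I_k,\label{eq:E2}\\
\sum_{j>k}\lambda_j^2\|z_j\|^2\le KN\sum_{j>k}\lambda_j^2 .\label{eq:E3}
\end{gather}
For \eqref{eq:E1}, use the vectors $z_j$, $j>k$, with weights $\lambda_j$ and $p=q=N$; the hypothesis is $r_k\ge aN$.
For \eqref{eq:E2}, use the $N$ rows of $Z$ with unit weights, $p=k$ and $q=N/a$.
For \eqref{eq:E3}, use the scalar entries of the $z_j$, $j>k$, with weights $\lambda_j^2$, $p=1$ and $q=N/a$; the hypothesis holds because the largest weight occurs at least $N$ times.

On this event $XX^T\succeq A\succeq(s/K)I_N$.
Hence $X^\dagger=X^T(XX^T)^{-1}$ and
\begin{equation}\label{eq:inverse}
\|X^\dagger\|^2=\|(XX^T)^{-1}\|\le K/s .
\end{equation}

\smallskip\noindent
{\bf Bounding the leading coordinates.}
Let $u\in\R^N$ be a unit vector and $\beta=X^\dagger u$.
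Then $\|X\beta\|=1$ and $\|\beta\|\le\sqrt{K/s}$, so Lemma \ref{lem:head} gives
\begin{equation}\label{eq:op}
\|P\Sigma^{1/2}X^\dagger\|^2\le K(1+K)^2/N\le4K^3/N .
\end{equation}
This operator has rank at most $k$, and therefore $\|P\Sigma^{1/2}X^\dagger\|_{\HS}^2\le4K^3k/N$.

\smallskip\noindent
{\bf Bounding the remaining coordinates.}
The adjoint of $\Sigma^{1/2}X^\dagger$ maps $v_j$ to $\lambda_j(XX^T)^{-1}z_j$.
By \eqref{eq:inverse} and \eqref{eq:E3},
\[ \|P^\perp\Sigma^{1/2}X^\dagger\|_{\HS}^2\le\frac{K^2}{s^2}\sum_{j>k}\lambda_j^2\|z_j\|^2\le\frac{K^3N}{R_k}. \]

Adding the two parts yields $\|\Sigma^{1/2}X^\dagger\|_{\HS}^2\le K^3(4k/N+N/R_k)$.
A union bound over the $M$ machines, Lemma \ref{lem:split} and $N=n/M$ complete the proof.
\end{proof}

\subsection{Proofs of Section \ref{sec:counter}}\label{app:counter}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Each projection $\Pi_m$ has rank at least $d-N$, so $\tr[\bar\Pi]\ge d-N$.
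By Lemma \ref{lem:split} and the Cauchy--Schwarz inequality,
\[ \E_{\beta^*}[\bias(\bar\beta_M)]=\frac{\|\bar\Pi\|_{\HS}^2}{d}\ge\frac{\tr[\bar\Pi]^2}{d^2}\ge\Big(1-\frac Nd\Big)^2 . \qedhere \]
\end{proof}

\subsection{Proofs of Section \ref{sec:bias}}\label{app:bias}

Both parts of Theorem \ref{thm:bias} come from applying Lemma \ref{lem:head} to vectors in $\ker X$.
If its hypotheses hold with $K\ge1$, and $\lambda_j\le s/N$ for all $j>k$, then
\begin{equation}\label{eq:kernel}
\|\Sigma^{1/2}\Pi\|^2\le\|P\Sigma^{1/2}\Pi\|^2+\|P^\perp\Sigma^{1/2}\|^2\le\frac{K^2s}{N}+\frac sN\le\frac{2K^2s}{N}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:bias}, part 1]
Take $a=2$, $k=\min\{\lfloor N/2\rfloor,\dim\cH\}$ and $s=4\tr[\Sigma]$.
For $j>k$ we have $\lambda_j\le\tr[\Sigma]/j\le s/(2N)$.
Enlarge the sum defining $A$ by $2N$ further terms, built from independent standard Gaussian vectors with weights $(s-s_k)/(2N)$.
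The weights now add up to $s$, and none exceeds $s/(2N)$.
The enlarged matrix dominates $A$, so Lemma \ref{lem:gram} with $p=q=N$ gives $A\preceq KsI_N$, except with probability $2e^{-N/K}$.
As before, \eqref{eq:E2} holds except with probability $2e^{-N/(2K)}$.
Now \eqref{eq:kernel}, a union bound over the machines and Lemma \ref{lem:split} give \eqref{eq:fast}.

For \eqref{eq:repair}, put $\ell=\log(2M/\delta)\ge\log2$ and note that $\E\|\beta^*\|^2=\tr[\Theta]$.
If $N\ge4K\ell$, then \eqref{eq:fast} fails with probability at most $4Me^{-2\ell}\le\delta$, and it implies \eqref{eq:repair} because $1/N\le2\sqrt{\ell/N}$.
If $N<4K\ell$, then $16K^2\sqrt{\ell/N}\ge1$, and \eqref{eq:repair} follows from the trivial bound $\bias(\bar\beta_M)\le\lambda_1\|\beta^*\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bias}, part 2]
We may again assume $N\ge a$, by taking $C\ge a$.
Put $K=K(a,\sigma_x)$ and $s=s_k$, and work on the event \eqref{eq:E1}--\eqref{eq:E3}.
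Write
\begin{equation}\label{eq:three}
\Sigma^{1/2}\Pi\beta^*=(\Sigma^{1/2}\Pi\Sigma^{1/2})\,\Sigma^{-1/2}P\beta^*+\Sigma^{1/2}P^\perp\beta^*-(\Sigma^{1/2}X^\dagger)\,XP^\perp\beta^* .
\end{equation}
Since $\lambda_{k+1}\le s/N$, the bounds \eqref{eq:kernel}, \eqref{eq:op} and \eqref{eq:inverse} give
\[ \|\Sigma^{1/2}\Pi\Sigma^{1/2}\|=\|\Sigma^{1/2}\Pi\|^2\le\frac{2K^2s}{N},\qquad
\|\Sigma^{1/2}X^\dagger\|^2\le\frac{4K^3}{N}+\frac{K\lambda_{k+1}}{s}\le\frac{5K^3}{N}. \]
Let $x_1,\dots,x_N$ be the local inputs and $b=\sum_{j>k}\lambda_j\theta_j$. Then
\[ \E_{\beta^*}\|XP^\perp\beta^*\|^2=\sum_{i=1}^N\|\Theta^{1/2}P^\perp x_i\|^2=\|T\xi\|^2, \]
where $\xi$ lists the entries of the $z_j$, $j>k$, and $T$ is the direct sum of $N$ copies of the map $e_j\mapsto\sqrt{\lambda_j}\,\Theta^{1/2}v_j$, $j>k$.
We have $\|T\|_{\HS}^2=Nb\ge N\|T\|^2$.
By \eqref{eq:HW}, $\|T\xi\|^2\le\frac54Nb$ except with probability $2\exp(-c_{\sigma_x}N)$; this is trivially true if $b=0$.
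Taking squared norms in \eqref{eq:three} and averaging over $\beta^*$, we obtain
\[ \E_{\beta^*}\|\Sigma^{1/2}\Pi\beta^*\|^2\le3\Big(\frac{4K^4s^2}{N^2}\sum_{j\le k}\frac{\theta_j}{\lambda_j}+b+\frac{25}{4}K^3b\Big). \]
A union bound over the machines and Lemma \ref{lem:split} give \eqref{eq:sharp} with $C=\max\{22K^4,\,aK,\,1/c_{\sigma_x}\}$.
\end{proof}

\end{document}
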